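\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
\textbf{#1}\begin{enumerate}\setlength{\itemsep}{1pt}#2\end{enumerate}
\end{minipage}}\end{center}}

\title{Faster Massively Parallel Algorithms for the\\
Stochastic Block Model in Linear Total Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stochastic Block Model (SBM), $kn$ vertices form $k$ hidden clusters of size $n$, and edges appear independently, with probability $p$ inside clusters and $q<p$ between them. We consider exact recovery of the clusters in the Massively Parallel Computation (MPC) model with $s=\Omega(\log n)$ words per machine. When $\frac{p-q}{\sqrt p}\ge\tilde\Omega(k^{\frac12}n^{-\frac12+\frac1{2(r-1)}})$, Li, Peng and Zhu [ESA'23] solve this problem in $O(kr\log_s n)$ rounds with $\tilde O(m)$ total space, or in $O(r\log_s n)$ rounds with $\tilde O(km)$ total space, where $m$ is the number of edges.

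Under their condition we obtain $O(r\log_s n)$ rounds and $O(m)$ total space simultaneously. This is the first case of a general tradeoff. Let $d$ be the average degree and $\lambda=n(p-q)/d$. If $d(\lambda/C)^{2^h}\ge n^{1/r}\log n$ for an integer $h\ge1$ and $k\le d$, then $O(hr^{1/h}\log_s n)$ rounds and $O(m)$ total space suffice. Our method also reaches the sharp information-theoretic threshold. For fixed $k$, logarithmic degrees and $s=n^{\delta}$, it recovers the clusters everywhere above that threshold in $(\log n)^{O(1/\log\log\log n)}$ rounds with $O(m)$ total space. The best previous bound that we know of in near-linear total space is $O(\log n/\log\log n)$. The algorithm is a power iteration whose walks must pass through a hierarchy of random landmarks. This makes long stretches of the iteration sparse enough to be multiplied out in advance.
\end{abstract}

\section{Introduction}

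Community detection asks for a partition of a network into groups whose members are linked more often to each other than to outsiders. Its standard benchmark is the \emph{stochastic block model}. A set $V$ of $N=kn$ vertices carries a hidden partition into \emph{clusters} $V_1,\dots,V_k$ of size $n$. In a graph $G$ from SBM$(n,p,q,k)$, every pair of vertices is an edge independently, with probability $p$ if the pair lies in one cluster and $q$ otherwise. \emph{Exact recovery} is the task of finding the partition from $G$. We assume $0<q<p<1$ and $2\le k\le n$, and write
\[
d=n\bigl(p+(k-1)q\bigr),\qquad \lambda=\frac{n(p-q)}{d},\qquad m=\frac{Nd}{2}.
\]
Up to lower-order terms, $d$ is the average degree, $m$ is the number of edges, and $\lambda\in(0,1)$ is the second eigenvalue of the expected random walk matrix.

On a single machine the problem is well understood. For fixed $k$ and $p,q=\Theta(\frac{\log n}{n})$ there is a sharp threshold at $n(\sqrt p-\sqrt q)^2=\log n$. Recovery is impossible below it and takes polynomial time above it \cite{ABH16,AS15}.

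Graphs that do not fit on one machine are commonly studied in the \emph{massively parallel computation} (MPC) model \cite{KSV10,GSZ11,BKS13}. The edges are spread over machines with $s$ words of memory each. One wants few communication rounds, and total space close to $m$. The case $s=n^\delta$ for a constant $\delta\in(0,1)$ is the \emph{sublinear space} model. Following \cite{LPZ23}, we work in the \emph{$s$-space} model, which only requires $s=\Omega(\log n)$.

Cohen-Addad, Mallmann-Trenn and Saulpic \cite{CMS22} gave constant-round algorithms in the sublinear space model for constant $k$ and $\frac{p-q}{\sqrt p}\ge n^{-1/4+\Omega(1)}$. Li, Peng and Zhu \cite{LPZ23} handled much weaker signals. Their main theorem assumes that, for an integer $3\le r\le O(\log n)$,
\begin{equation}\label{eq:lpz}
\frac{p-q}{\sqrt p}\ge\Omega\Bigl(k^{\frac12}n^{-\frac12+\frac1{2(r-1)}}\log^7(kn)\Bigr),
\end{equation}
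together with mild bounds on $p$ and $q$. It gives $O(kr\log_s n)$ rounds with $\tilde O(m)$ total space. A variant takes $O(r\log_s n)$ rounds with $\tilde O(km)$ total space.

The factor $r$ counts consecutive multiplications by the adjacency matrix. For polylogarithmic degrees, \eqref{eq:lpz} forces $r=\Omega(\log n/\log\log n)$, which is the typical distance between two vertices. The same quantity appears at the sharp threshold. There, for $k=2$, the method of Wang, Zhou and So \cite{WZS20} performs $O(\log n/\log\log n)$ iterations, and a direct simulation takes that many rounds in the sublinear space model. One could do $w$ multiplications at once by collecting balls of radius $w$. However, such a ball has about $d^w$ vertices, so near-linear space allows only $w=O(1)$. This raises the question of \emph{whether the clusters can be recovered near the threshold, in linear total space, in far fewer rounds than the power method has iterations}.

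\subsection{Our Results}

We answer this question affirmatively. Like the power iteration algorithm of \cite{LPZ23}, our algorithm is given $n,p,q,k$. Logarithms are natural unless a base is shown. An event holds \emph{with high probability} if it fails with probability $O(1/n)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $h,r\ge1$ be integers such that
\begin{equation}\label{eq:main}
d\,(\lambda/C)^{2^h}\ \ge\ n^{1/r}\log n .
\end{equation}
Then the clusters of a graph from SBM$(n,p,q,k)$ can be recovered exactly, with high probability, in $O(h\,r^{1/h}\log_s n)$ rounds of the $s$-space MPC model. The total space is $O(m+kN)$, which is $O(m)$ whenever $k\le d$.
\end{theorem}

Consider first $h=1$. Since $d\lambda^2\ge n(p-q)^2/(kp)$, condition \eqref{eq:main} follows from
\[
\frac{p-q}{\sqrt p}\ \ge\ C\,k^{\frac12}n^{-\frac12+\frac1{2r}}\sqrt{\log n},
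\]
which is weaker than \eqref{eq:lpz}. This inequality also implies $d\ge np\ge k$. Hence we get $O(r\log_s n)$ rounds and $O(m)$ total space on every instance covered by \eqref{eq:lpz}, and neither bound contains a factor $k$.

Larger values of $h$ go below the number of power iterations. With $h=2$ the factor $r$ becomes $\sqrt r$, with $h=3$ it becomes $r^{1/3}$, and so on. The gain is largest for sparse graphs, where $r$ is necessarily large. For these we can also reach the sharp threshold.

\begin{theorem}\label{thm:sharp}
Fix $\varepsilon>0$. Suppose that $k\le\log n$, $\lambda\ge(\log n)^{-o(1)}$ and
\[
n(\sqrt p-\sqrt q)^2\ \ge\ (1+\varepsilon)\log n .
\]
Then the clusters can be recovered exactly, with probability $1-o(1)$, in $(\log n)^{o(1)}\cdot\log_s n$ rounds of the $s$-space MPC model with $O(m)$ total space. If $\lambda=\Omega(1)$, the number of rounds is
\[
(\log n)^{O(1/\log\log\log n)}\cdot\log_s n .
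\]
\end{theorem}

In the classical setting, $k$ is fixed and $p,q$ are fixed multiples of $\frac{\log n}{n}$, so $\lambda$ is a constant. Theorem~\ref{thm:sharp} then covers all parameters strictly above the information-theoretic threshold. In the sublinear space model it reduces the number of rounds from $(\log n)^{1-o(1)}$ to $(\log n)^{o(1)}$. For larger degrees we obtain a doubly logarithmic bound.

\begin{corollary}\label{cor:loglog}
Fix $\beta>0$. If $\lambda=\Omega(1)$ and $d\ge\max\{k,\exp((\log n)^\beta)\}$, then the clusters can be recovered exactly, with high probability, in $O(\log\log n\cdot\log_s n)$ rounds with $O(m)$ total space.
\end{corollary}

We do not claim that these bounds are optimal, and we have not optimized constants. When $d\lambda^2$ is large but $d\lambda^4$ is not, only the case $h=1$ of Theorem~\ref{thm:main} applies.

\subsection{Our Techniques}

We start from a vector of random signs and multiply it repeatedly by sparse centered pieces of the adjacency matrix. Suppose that a piece has degree $D$. Up to constants, one multiplication increases the number of walks by a factor $D$ and the squared signal-to-noise ratio by a factor $D\lambda^2$. The clusters become visible once the total gain is about $n$.

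Now, after every $2t$ multiplications, erase all coordinates except those of a random $D^{-t}$ fraction of the vertices, the \emph{landmarks}. A stretch of $2t$ steps has landmarks at both ends. So the number of its surviving walks, per vertex, is $D^{-t}\cdot D^{2t}\cdot D^{-t}=1$. These walks can be listed in linear space in $t$ steps, by growing them from both ends, and all stretches can be treated simultaneously. On the other hand, each erasure is shared by two consecutive stretches, so the signal pays for only one erasure per stretch. The gain per stretch is therefore
\[
(D\lambda^2)^{2t}\cdot D^{-t}=(D\lambda^4)^t .
\]
After $t$ steps of preparation, a single sparse multiplication achieves this gain. Taking $t=\sqrt r$ gives the case $h=2$.

For larger $h$ we nest the construction, with sparser landmarks at longer intervals. Each level doubles the exponent of $\lambda$. The densities must keep every intermediate product sparse, and the noise from each erasure must die out later. Both requirements follow from one identity about digit expansions (Lemma~\ref{lem:digits}).

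The analysis needs independent matrices. Splitting the edges at random into $\ell$ parts would divide the degree by $\ell$. At the threshold this is too costly, because $\ell$ is close to $d$. We instead split the vertices into blocks and follow an Euler tour of the complete graph on the blocks. This provides $\ell$ independent matrices and divides the degree only by about $\sqrt\ell$.

Finally, one run of the iteration gives each vertex a bit that usually agrees with a random bit attached to its cluster. Repeating the run produces short \emph{fingerprints} that separate all clusters at once. This removes the factor $k$. One vote along unused edges then corrects the remaining errors.

\subsection{Related Work}

The closest work is \cite{LPZ23}, which parallelizes an algorithm of Mukherjee and Zhang \cite{MZ22}. That algorithm compares rows of a power of $A-qJ$, where $A$ is the adjacency matrix and $J$ is the all-ones matrix. We use a sparse random version of the same centering. Power iteration with a fresh sample of the matrix in each step was analyzed by Korada, Montanari and Oh \cite{KMO11}, and for block models by Feldman, Perkins and Vempala \cite{FPV15}. Macgregor \cite{Mac23} clusters graphs by applying the power method to logarithmically many random vectors. Sketching by signs of random projections is due to Charikar \cite{Cha02}. A final vote is the standard way to reach the sharp threshold \cite{ABH16,AS15,MNS15}.

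Random landmarks go back to Ullman and Yannakakis \cite{UY91}, and hierarchies of them underlie the distance oracles of Thorup and Zwick \cite{TZ05}. Our tradeoff is closest in spirit to the MPC spanners of Biswas, Dory, Ghaffari, Mitrovi\'c and Nazari \cite{BDGMN21}. They alternate $t$ growth steps with a contraction, and lose a factor of about two in stretch per level. Assadi, Sun and Weinstein \cite{ASW19} use repeated contraction with fresh edges to find the components of random graphs. Those algorithms preserve distances or connectivity. Our landmark schedule has to preserve a weak statistical signal, which decays exponentially along a walk.

Doubling techniques, such as graph exponentiation \cite{LW10} and the stitching of random walks \cite{LMOS20,KLNT21}, also shorten local computations. However, to explore polynomially many walks from one vertex of a sparse graph in $(\log n)^{o(1)}$ rounds, their known bounds require more than near-linear total space.

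\section{Preliminaries}

Throughout, $n$ is sufficiently large. Our hypotheses imply $d\to\infty$, so $G$ has $\Theta(m)$ edges with high probability. We write $\dist$ for Hamming distance, and $\|X\|=(\E X^2)^{1/2}$ for a real random variable $X$.

\medskip
\noindent\textbf{Probability bounds.}
Let $X$ be a sum of $K$ independent $\{0,1\}$ variables. We use the following standard facts.
\begin{itemize}
\item $\E\zeta^X\le e^{(\zeta-1)\E X}$ for every $\zeta>0$.
\item (Chernoff) $\Pr[|X-\E X|\ge\eta\E X]\le2e^{-\eta^2\E X/3}$ for $0<\eta\le1$.
\item (Hoeffding) For $x>0$, each of the events $X\ge\E X+xK$ and $X\le\E X-xK$ has probability at most $e^{-2x^2K}$.
\end{itemize}
We also use the Berry--Esseen theorem in the following form. If independent centered variables are bounded by $o(1)$ and have total variance $1+o(1)$, then the distribution function of their sum is uniformly within $o(1)$ of the standard normal one.

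\medskip
\noindent\textbf{The MPC model.}
A word has $O(\log n)$ bits. In one round, each machine computes locally, may flip biased coins, and stores, sends and receives $O(s)$ words. The vertices are numbered $1,\dots,N$, and the edges are initially distributed arbitrarily. We assume $s\le n$, since extra memory can be ignored. A \emph{record} consists of $O(1)$ words, and a \emph{phase} consists of $O(\log_s n)$ rounds.

\begin{theorem}[\cite{Goo99,GSZ11}]\label{thm:sort}
A list of $X\le n^{O(1)}$ records can be sorted in one phase with $O(X)$ total space. The same bounds hold for computing all its prefix sums under an associative operation on records.
\end{theorem}

\section{Implementing Basic Operations in the $s$-space MPC Model}\label{sec:basic}

We need three routine operations. All lists below have polynomial length.

\medskip
\noindent\textbf{Aggregate.}
The input is a list of $X$ key--value records. Each record must learn its rank among the records with its key, and the number, sum and maximum of their values.

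\begin{lemma}\label{lem:agg}
Aggregate takes $O(1)$ phases and $O(X)$ total space.
\end{lemma}
\begin{proof}
Sort by key. Run prefix computations that restart whenever the key changes. The last record of each key now holds the totals, and a backward prefix computation copies them to the others.
\end{proof}

\noindent\textbf{Join.}
The input is two lists of keyed records, of total length $X$. The output consists of all $Y$ pairs of records, one from each list, that have equal keys.

\begin{lemma}\label{lem:join}
The number of output pairs for each key can be found in $O(1)$ phases and $O(X)$ total space. The pairs can then be listed in $O(1)$ phases and $O(X+Y)$ total space.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:agg} gives the multiplicities of a key in the two lists, and their product is the required count. Prefix sums of the counts reserve a range of output positions for each key. Create $Y$ numbered slots and sort them together with the starting points of the nonempty ranges. A prefix computation tells each slot its key, its offset and the two multiplicities. These determine the ranks of its two records. To fetch either record, sort the slots together with the corresponding list by key and rank, and copy each record to the slots that follow it.
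\end{proof}

Many instances of these operations can be run together, by adding the name of the instance to the key. A Join followed by an Aggregate multiplies a vector by a sparse matrix given as a list of entries, where entries in the same position are added.

\medskip
\noindent\textbf{SignedGraph.}
Let $A$ be the adjacency matrix of $G$. Let $A'$ be that of an independent Erd\H{o}s--R\'enyi graph on $V$ with edge probability $q$. The task is to list the nonzero entries of
\[
B=A-A'.
\]
The entries of $B$ above the diagonal are independent and lie in $\{-1,0,1\}$. Their mean is $p-q$ inside clusters and $0$ between clusters.

\begin{lemma}\label{lem:signed}
With high probability, SignedGraph takes $O(1)$ phases and $O(m)$ total space.
\end{lemma}
\begin{proof}
Divide the vertex pairs into ranges of at most $\lceil s/q\rceil$ consecutive pairs, using $O(N^2q/s+1)$ ranges. One machine samples the edges of $A'$ in each range. It expects at most $s+1$ edges. With high probability no machine obtains more than $O(s+\log n)=O(s)$. The total space is $O(N^2q+s)=O(m)$, because $Nq\le d$. One Aggregate now forms $A-A'$.
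\end{proof}

\section{Fingerprints Based on Power Iterations with Landmarks}\label{sec:finger}

Both main theorems use the same algorithm, with different numbers $R$ of repetitions. In this section and the next, we fix $\varepsilon\in(0,\frac12]$ and a sufficiently large constant $C_0=C_0(\varepsilon)$. We let $h,r,R$ be positive integers with $R\le501\log n$ and
\begin{equation}\label{eq:hyp}
d\,(\lambda/C_0)^{2^h}\ \ge\ n^{1/r}\sqrt{R\log n}.
\end{equation}
Asymptotic notation may depend on $\varepsilon$ and is uniform in all other parameters.

\subsection{A Sequential Algorithm for Computing Fingerprints}

\noindent\textbf{Blocks.}
Let $M_0$ be the least odd prime with $\binom{M_0}{2}\ge R\log n$, and let $M=M_0+R$. By Bertrand's postulate, $M=\Theta(\sqrt{R\log n})$. Put
\[
\gamma=\frac{\varepsilon}{4},\qquad b=\frac{\gamma n}{M},\qquad \eta=n^{-1/3},\qquad
D=\frac{3bd}{n},\qquad \mu=b(p-q)=\frac{D\lambda}{3},\qquad \theta=\frac{\lambda}{5}.
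\]
We create $2M$ disjoint \emph{blocks}. Independently of the other vertices, each vertex joins any given block with probability $\gamma/M$, and joins no block with probability $1-2\gamma$. Let $W_1$ be the union of the first $M$ blocks, $W_2$ the union of the other $M$, and $W_0=V\setminus(W_1\cup W_2)$.

The assignment is \emph{balanced} if every block has between $(1-\eta)b$ and $(1+\eta)b$ vertices in every cluster. Since $b=\Omega(n/\log n)$, the Chernoff bound shows that this holds with high probability. For the rest of this section we fix a balanced assignment and a set $W\in\{W_1,W_2\}$. The vertices of $T=V\setminus W$ are the \emph{targets}. For every block $U$ and vertex $v\notin U$,
\begin{equation}\label{eq:degree}
\sum_{u\in U}\E B_{vu}^2=\sum_{u\in U}\Pr[B_{vu}\ne0]\le(1+\eta)b\bigl(p+(k-1)q+kq\bigr)\le D.
\end{equation}

The algorithm \textsc{Fingerprint}, described below, has the following guarantee.

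\begin{theorem}\label{thm:finger}
\textsc{Fingerprint}$(W)$ assigns a string $\phi(u)\in\{0,1\}^R$ to each $u\in T$, without using any entry of $B$ inside $T$. There are strings $\psi_1,\dots,\psi_k\in\{0,1\}^R$, determined by the hidden partition and the coins of the algorithm, such that for all $u\in T\cap V_c$ and $c'\ne c$,
\[
\Pr[\dist(\phi(u),\psi_c)>R/12]\le e^{-R/125},\qquad
\Pr[\dist(\psi_c,\psi_{c'})\le R/3]\le e^{-R/125}.
\]
\end{theorem}

\noindent\textbf{The length of the iteration.}
Let $t=\max\{2,\lceil r^{1/h}\rceil\}$ and $z=2t-1$. Let $H$ be the largest integer in $\{0,\dots,h-1\}$ with
\begin{equation}\label{eq:H}
D^{t^H-1}\le n^{1/4}.
\end{equation}
This cap ensures that even the sparsest landmark sets contain many vertices of each cluster. Put
\[
\alpha=(t/z)^H,\qquad \sigma=D^{\alpha}\theta^2 .
\]
The number $\sigma$ will bound the average gain per multiplication from below. Let $\tau$ be the least positive integer with $\sigma^{\tau z^H}\ge n$, and let $\ell=\tau z^H$.

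\begin{lemma}\label{lem:param}
We have $D\theta^2\ge\sigma\ge10^{10}$, $\ \tau\le8t$, and $2\le\ell\le\log n$.
\end{lemma}
\begin{proof}
Since $D=3\gamma d/M$ and $C_0$ is large, \eqref{eq:hyp} gives
\begin{equation}\label{eq:gain}
D\theta^{2^h}\ge(10^5)^{2^h}n^{1/r}.
\end{equation}
In particular $\log D\ge2^h$. As $1\ge\alpha\ge2^{1-h}$, we get
$D\theta^2\ge\sigma\ge(D\theta^{2^h})^{2^{1-h}}\ge10^{10}$.

Next, $\sigma^{z^H}=D^{t^H}\theta^{2z^H}\ge(D\theta^{2^{H+1}})^{t^H}$. If $H=h-1$, this is at least $n^{t^{h-1}/r}\ge n^{1/t}$. If $H<h-1$, then
\[
D\theta^{2^{H+1}}\ge D\theta^{2^{h-1}}=\sqrt{D}\,\sqrt{D\theta^{2^h}}\ge\sqrt D,
\]
and $D^{t^{H+1}}>n^{1/4}$ by the maximality of $H$. Thus $\sigma^{z^H}\ge D^{t^H/2}\ge n^{1/(8t)}$. In both cases $\tau\le8t$.

The minimality of $\tau$ gives $\ell\le\log n/\log\sigma+z^H$. If $H\ge1$, then by \eqref{eq:H},
\[
z^H\le2^H\cdot2(t^H-1)\le\frac{2^H\log n}{2\log D}\le\frac{\log n}{4}.
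\]
If $H=0$, then $z^H=1$. Hence $\ell\le\log n$. Finally $\sigma\le D\theta^2\le\mu<n$, so $\ell\ge2$.
\end{proof}

\noindent\textbf{Routes.}
Reserve $R$ of the blocks of $W$ as \emph{private} blocks, and index the others by $\mathbb Z_{M_0}$. Concatenate the closed walks $0,i,2i,\dots,0$ for $i=1,\dots,(M_0-1)/2$. The result traverses each unordered pair of distinct indices exactly once, and has length at least $R\ell$. Cut $R$ nonoverlapping runs of $\ell-1$ consecutive terms from this walk, and append a different private block to each. We call the resulting sequences $(U_0,\dots,U_{\ell-1})$ \emph{routes}.

Given a route, put $U_\ell=T$. For $1\le j\le\ell$, let $B_j$ be the submatrix of $B$ with rows $U_j$ and columns $U_{j-1}$. A block may occur many times, but no unordered pair of vertices is used twice. Therefore \emph{all entries of all the matrices $B_j$, over all routes, are independent}.

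\medskip
\noindent\textbf{Landmarks.}
For $0\le j\le\ell$, let $\nu(j)$ be the largest $\nu\le H$ such that $z^\nu$ divides $j$. Define
\[
a_j=t^{\nu(j)}-1,\qquad \pi_j=D^{-a_j}.
\]
For $j<\ell$, the landmark set $L_j$ contains each vertex of $U_j$ with probability $\pi_j$, independently over vertices, positions and routes.

For $0\le i<j<\ell$, a \emph{walk over $[i,j]$} is a sequence $(v_i,\dots,v_j)\in L_i\times\dots\times L_j$ whose \emph{sign} $\prod_{l=i+1}^{j}B_{v_lv_{l-1}}$ is nonzero. The list $\cP[i,j]$ has one record for each such walk, consisting of its first vertex, last vertex and sign.

A \emph{segment of level $\nu$}, for $0\le\nu\le H$, is an interval $[i,i+z^\nu]\subseteq[0,\ell-1]$ with $z^\nu\mid i$. Let $\cI$ be the family consisting of all segments and, for each segment $[i,j]$ of level $\nu\ge1$, the \emph{prefixes} and \emph{suffixes}
\[
[i,\,i+ez^{\nu-1}]\quad(1\le e\le t),\qquad [j-ez^{\nu-1},\,j]\quad(1\le e\le t-1).
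\]
The parallel implementation will store $\cP[i,j]$ for every $[i,j]\in\cI$. Its budget for one route is $Q=4000\,\ell kbD$ records.

\medskip
\noindent\textbf{Checkpoints and rounding.}
Cover $[0,\ell-1]$ from left to right by $\tau-1$ segments of level $H$, followed by $z-1$ segments of each of the levels $H-1,\dots,0$. We call these the \emph{main segments}, and their right endpoints the \emph{checkpoints}.

At checkpoints we round, in order to keep numbers short. To \emph{round} a nonzero vector $x$, set $\omega=\max_v|x(v)|/N$. Replace each coordinate independently by the multiple of $\omega$ just below or just above it, with probabilities that preserve its mean. Multiples of $\omega$, including zeros, are unchanged. The zero vector is also left unchanged, with $\omega=0$.

\algbox{Algorithm 1: \textsc{Trial}$(U_0,\dots,U_{\ell-1})$}{
\item Sample $L_0,\dots,L_{\ell-1}$ and independent uniform signs $\xi(v)\in\{-1,1\}$ for $v\in U_0$. Set $x_0(v)=\xi(v)\mathbf 1[v\in L_0]/\sqrt{\pi_0b}$.
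\item For $j=1,\dots,\ell-1$, set
\[
\tilde x_j(v)=\frac{\mathbf 1[v\in L_j]}{\pi_j\mu}\,(B_jx_{j-1})(v)\qquad(v\in U_j).
\]
Let $x_j$ be the rounding of $\tilde x_j$ if $j$ is a checkpoint, and $x_j=\tilde x_j$ otherwise.
\item Set $y=B_\ell x_{\ell-1}/(p-q)$.
\item If $\sum_{[i,j]\in\cI}|\cP[i,j]|>Q$, the trial \emph{overflows} and every target receives the bit $0$. Otherwise each $u\in T$ receives the bit $\mathbf 1[y(u)>0]$.
}

\textsc{Fingerprint}$(W)$ runs \textsc{Trial} on each of the $R$ routes with independent coins. The string $\phi(u)$ consists of the $R$ bits received by $u$.

\subsubsection{Analysis of \textsc{Fingerprint}}

Each step multiplies the number of walks by about $D$, and the landmarks at position $j$ divide it by $D^{a_j}$. The net exponent after $j$ steps is
\[
P(j)=\sum_{i=1}^j(1-a_i).
\]
It has a closed form: write $j$ in base $z$ and read the digits in base $t$.

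\begin{lemma}\label{lem:digits}
Let $0\le j\le\ell$, and write $j=\sum_{\nu=0}^He_\nu z^\nu$ with integers $e_\nu\ge0$, where $e_\nu\le z-1$ for $\nu<H$. Then $P(j)=\sum_{\nu=0}^He_\nu t^\nu$. Consequently,
\[
\alpha j\le P(j)\le\alpha j+2(t^H-1).
\]
\end{lemma}
\begin{proof}
The identity holds for $j=0$. Let $j\ge1$ and $\nu=\nu(j)$. Passing from $j-1$ to $j$ raises digit $\nu$ by one and resets all lower digits from $2t-2$ to $0$. The claimed expression therefore changes by
\[
t^\nu-(2t-2)\frac{t^\nu-1}{t-1}=2-t^\nu=1-a_j,
\]
as required. The lower bound follows from $t^\nu\ge\alpha z^\nu$ for $\nu\le H$. For the upper bound, the top digit contributes $e_Ht^H=\alpha e_Hz^H\le\alpha j$, and the others contribute at most $2(t^H-1)$.
\end{proof}

We first deduce that all stored lists are short.

\begin{lemma}\label{lem:size}
A trial overflows with probability at most $10^{-3}$.
\end{lemma}
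\begin{proof}
By independence and \eqref{eq:degree}, for every interval $[i,j]$,
\begin{equation}\label{eq:count}
\E|\cP[i,j]|\le|U_i|\,D^{j-i}\prod_{l=i}^j\pi_l\le2kb\cdot D^{\,j-i-\sum_{l=i}^ja_l}.
\end{equation}
Let $[i,j]$ be a segment of level $\nu$. Both endpoints are multiples of $z^\nu$. So $a_i,a_j\ge t^\nu-1$, and $a_{i+l},a_{j-l}\ge a_l$ for $1\le l\le z^\nu$. Hence, for $1\le x\le z^\nu$, the exponent in \eqref{eq:count} for each of $[i,i+x]$ and $[j-x,j]$ is at most $P(x)-(t^\nu-1)$. The lengths occurring in $\cI$ are $x=z^\nu$ and $x=ez^{\nu-1}$ with $e\le t\le z-1$. For these, Lemma~\ref{lem:digits} gives $P(x)\le t^\nu$. Thus every interval in $\cI$ has a list of expected length at most $2kbD$.

There are at most $\ell/z^\nu$ segments of level $\nu$. For $\nu\ge1$, each contributes $z-1$ intervals that are not segments of a lower level: itself, $t-1$ prefixes and $t-2$ suffixes. So $|\cI|\le\ell+\sum_{\nu\ge1}(z-1)\ell/z^\nu=2\ell$. The expected total length is at most $4\ell kbD$, and Markov's inequality applies.
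\end{proof}

We next show that the signal survives. Step $j$ will multiply the noise by at most
\[
w_j=D^{a_j-1}\theta^{-2}.
\]
A single $w_j$ can be huge, but the products that matter are controlled.

\begin{lemma}\label{lem:products}
For $1\le i\le j\le\ell-1$,
\[
\textup{(a)}\ \prod_{l=1}^jw_l\le\sigma^{-j},\qquad
\textup{(b)}\ D^{a_i}\prod_{l=i+1}^jw_l\le n^{3/4}\sigma^{-(j-i)},\qquad
\textup{(c)}\ \prod_{l=i}^{\ell-1}w_l\le\sigma^{-(\ell-i)}.
\]
\end{lemma}
\begin{proof}
The product in (a) equals $D^{-P(j)}\theta^{-2j}$, and $P(j)\ge\alpha j$.

The left side of (b) equals $D^{1+P(i-1)-P(j)}\theta^{-2(j-i)}$. By Lemma~\ref{lem:digits}, this is at most $D^{1-\alpha+2(t^H-1)}\sigma^{-(j-i)}$. We have $1-\alpha\le t^H-1$, since both sides vanish for $H=0$ and the right side is at least $1$ otherwise. Now use \eqref{eq:H}.

Since $z^H\mid\ell$, we have $w_{\ell-l}=w_l$. So (c) is (a) with $j=\ell-i$.
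\end{proof}

The signal is carried by the cluster sums $S_{j,c}=\sum_{v\in U_j\cap V_c}x_j(v)$. Note that $x_j$ and $y$ are defined whether or not the trial overflows. We do not condition on that event.

\begin{lemma}\label{lem:moment}
For every $u\in T\cap V_c$ we have $\|y(u)-S_{0,c}\|\le10^{-4}$.
\end{lemma}
\begin{proof}
Define
\[
f_j=b\max_{v\in U_j}\E x_j(v)^2,\qquad g_j=\max_c\E S_{j,c}^2 .
\]
Then $f_0=1$ and $g_0\le1+\eta$. Let $\cF_j$ be generated by $\xi$, $L_0,\dots,L_j$, $B_1,\dots,B_j$ and the rounding coins up to position $j$.

\emph{One step.}
Let $1\le j\le\ell$ and $v\in U_j\cap V_c$. The matrix $B_j$ has independent entries and is independent of $\cF_{j-1}$. So, using \eqref{eq:degree},
\begin{equation}\label{eq:step}
\E[(B_jx_{j-1})(v)\mid\cF_{j-1}]=(p-q)S_{j-1,c},\qquad
\E\,\mathrm{Var}[(B_jx_{j-1})(v)\mid\cF_{j-1}]\le\frac{Df_{j-1}}{b}.
\end{equation}
For $j<\ell$, the set $L_j$ is independent of $B_j$ and $\cF_{j-1}$. Hence
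\[
\E\tilde x_j(v)^2\le\frac{(p-q)^2g_{j-1}+Df_{j-1}/b}{\pi_j\mu^2}.
\]
Rounding increases the second moment of a coordinate by at most
\[
\E\omega^2\le N^{-2}\sum_{v'}\E\tilde x_j(v')^2\le\max_{v'}\E\tilde x_j(v')^2.
\]
Since $\mu=b(p-q)$ and $2D/\mu^2=18/(D\lambda^2)\le1/(D\theta^2)$, we obtain
\begin{equation}\label{eq:f}
f_j\le w_jf_{j-1}+\frac{2D^{a_j}}{b}\,g_{j-1}.
\end{equation}

Given $\cF_{j-1}$, the coordinates of $\tilde x_j$ are independent. Given also $\tilde x_j$, the rounding errors are independent and centered. So the coordinates of $x_j$ are uncorrelated given $\cF_{j-1}$, and those in $V_c$ have conditional mean $S_{j-1,c}/b$. By balance, the conditional mean of $S_{j,c}$ differs from $S_{j-1,c}$ by at most $\eta|S_{j-1,c}|$, and its expected conditional variance is at most $2f_j$. Therefore
\begin{equation}\label{eq:S}
\|S_{j,c}-S_{j-1,c}\|\le\eta\sqrt{g_{j-1}}+\sqrt{2f_j}.
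\end{equation}

\emph{The cluster sums stay close to their initial values.}
We show by induction that $g_j\le4$ for all $j<\ell$. Suppose that $g_0,\dots,g_{j-1}\le4$. Unrolling \eqref{eq:f} and using Lemma~\ref{lem:products}(a) gives
\begin{equation}\label{eq:unroll}
f_j\le\sigma^{-j}+\frac8b\sum_{i=1}^jD^{a_i}\prod_{l=i+1}^jw_l .
\end{equation}
By Lemma~\ref{lem:products}(b), $f_j\le\sigma^{-j}+16n^{3/4}/b\le\sigma^{-j}+n^{-1/5}$. The same bound holds at all earlier positions. Summing \eqref{eq:S}, and using $\ell\le\log n$ and $\sigma\ge10^{10}$, we get for every $c$ that
\begin{equation}\label{eq:drift}
\|S_{j,c}-S_{0,c}\|\le2\eta\ell+\sqrt2\sum_{i\ge1}\sigma^{-i/2}+\sqrt2\,\ell\,n^{-1/10}\le2\cdot10^{-5}.
\end{equation}
In particular $g_j\le4$. Thus \eqref{eq:unroll} and \eqref{eq:drift} hold for all $j<\ell$.

\emph{The last step.}
By \eqref{eq:step} with $j=\ell$,
\[
\|y(u)-S_{\ell-1,c}\|^2\le\frac{Df_{\ell-1}}{b(p-q)^2}=\frac{bD}{\mu^2}f_{\ell-1}\le\frac{b}{D\theta^2}f_{\ell-1}.
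\]
Substitute \eqref{eq:unroll}, and note that $D\theta^2\ge\sigma$ and $D^{a_i}/(D\theta^2)=w_i$. Lemma~\ref{lem:products}(c) and $\sigma^\ell\ge n$ give
\[
\|y(u)-S_{\ell-1,c}\|^2\le b\sigma^{-\ell}+8\sum_{i=1}^{\ell-1}\prod_{l=i}^{\ell-1}w_l\le\frac bn+\frac9\sigma\le10^{-9},
\]
because $b/n=\gamma/M=o(1)$. Together with \eqref{eq:drift}, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finger}}]
For each trial, let the corresponding bit of $\psi_c$ be $\mathbf 1[S_{0,c}>0]$. The terms of $S_{0,c}$ are independent and centered, with total variance $1+o(1)$. They are bounded by $(\pi_0b)^{-1/2}$, which is $o(1)$ because $\pi_0\ge n^{-1/4}$. By the Berry--Esseen theorem,
\[
\Pr[|S_{0,c}|\le0.01]\le0.009,\qquad \Pr[S_{0,c}>0]=\tfrac12-o(1).
\]
For $u\in T\cap V_c$, Lemma~\ref{lem:moment} and Markov's inequality give $\Pr[|y(u)-S_{0,c}|\ge0.01]\le10^{-4}$. Adding the overflow probability from Lemma~\ref{lem:size}, a given bit of $\phi(u)$ differs from that of $\psi_c$ with probability at most $1/50$. The trials are independent, and $2(\frac1{12}-\frac1{50})^2\ge\frac1{125}$. So Hoeffding's inequality gives the first bound.

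For $c\ne c'$, the sums $S_{0,c}$ and $S_{0,c'}$ are independent. So $\psi_c$ and $\psi_{c'}$ differ in each position with probability at least $0.49$, independently over positions. Hoeffding's inequality gives the second bound. Finally, every entry of $B$ used by a trial has an endpoint in $W$.
\end{proof}

\subsection{Implementation in the $s$-space MPC Model}

A trial has $\ell$ steps, but we only need its vectors at the checkpoints.

\begin{lemma}\label{lem:mpc}
Suppose that the assignment is balanced and that $B$ is given as a list of $O(m)$ nonzero entries. Then \textsc{Fingerprint}$(W)$ can be implemented in $O(hr^{1/h})$ phases with $O(m)$ total space.
\end{lemma}
\begin{proof}
All $R$ trials run in parallel. Since $R\ell\le M^2$, their combined budget is
\[
RQ=4000\,R\ell\cdot\frac{\gamma N}{M}\cdot\frac{3\gamma d}{M}=O(m).
\]

\emph{Initialization.}
The routes are given by an explicit formula in the block indices. Joining them with the block assignment creates one record for each trial, position $j<\ell$ and vertex of $U_j$. There are at most $2R\ell kb\le RQ$ such records, and we sample the landmarks and signs on them. Each nonzero entry of $B$ belongs to at most one matrix $B_j$ of one trial. A constant number of Joins identifies this matrix and tests whether the endpoints are landmarks. This produces the lists of all segments of level $0$. We discard any trial that has already exceeded its budget.

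\emph{Building the lists.}
For $i<l<j$, we obtain $\cP[i,j]$ by joining $\cP[i,l]$ and $\cP[l,j]$ on the vertex at position $l$ and multiplying signs. The output pairs correspond bijectively to the walks over $[i,j]$.

Suppose that the lists of level $\nu-1$ are known. A segment of level $\nu$ consists of $2t-1$ segments of level $\nu-1$. In $t-1$ consecutive Joins we grow its prefixes from the left and its suffixes from the right. One more Join combines the longest prefix and the longest suffix. We do this for all segments of level $\nu$ at once, and each list takes part in $O(1)$ Joins at a time.

Before each Join we compute its output size for each trial, by Lemmas~\ref{lem:agg} and~\ref{lem:join}. We discard a trial if the total length of its lists would exceed $Q$. The discarded trials are exactly those that overflow. So all levels are built in $O(Ht)$ phases and $O(RQ)$ space.

\emph{Running the iteration.}
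Let $[i,j]$ be a main segment. The vector $x_i$ is supported on $L_i$, and no rounding occurs strictly between $i$ and $j$. Hence
\[
\tilde x_j(v)=\Bigl(\prod_{l=i+1}^j\frac1{\pi_l\mu}\Bigr)\sum_{(u,v,\chi)\in\cP[i,j]}\chi\,x_i(u).
\]
Rounding commutes with multiplication by a positive scalar, and the output depends only on signs. So it suffices to store each vector up to a positive factor. In this representation, $x_0$ and all rounded vectors have integer entries in $[-N,N]$. The sum above is then an integer of absolute value at most $NQ$, which fits in $O(1)$ words. Thus a main segment, including the rounding, costs $O(1)$ Joins and Aggregates. By Lemma~\ref{lem:param}, there are $\tau-1+H(z-1)=O(ht)$ main segments.

\emph{Output.}
The matrices $B_\ell$ of different trials are disjoint parts of $B$. So all final products together take $O(1)$ phases and $O(m)$ space. We create a record for a target and a trial only when the corresponding row of $B_\ell$ is nonzero; all other bits are $0$. One Aggregate packs the bits of each target into $O(1)$ words.

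The total number of phases is $O(ht)$, and $t\le2r^{1/h}$.
\end{proof}

\section{The Clustering Algorithm Based on Fingerprints}\label{sec:cluster}

\subsection{A Sequential Algorithm}

Fingerprints are available only outside $W$. We therefore run \textsc{Fingerprint} twice, and use a common sample from $W_0$ to name the clusters consistently. Let $n_1=\lceil(1-2\gamma)n\rceil$.

\algbox{Algorithm 2: \textsc{Recover}$(G)$}{
\item Form $B$ and the blocks. Draw a sequence of $kR$ independent uniform samples from $W_0$.
\item For each $W\in\{W_1,W_2\}$, with $T=V\setminus W$, do the following.
\begin{enumerate}
\item Run \textsc{Fingerprint}$(W)$.
\item Call a sample a \emph{representative} if no earlier sample has a fingerprint within distance $R/6$ of its own. Fail unless there are exactly $k$ representatives. Number them in the order in which they were drawn.
\item Put each $u\in T$ in the class of the representative with the nearest fingerprint. Let $Y_c$ consist of the $n_1$ lowest-numbered vertices of class $c$. Fail if some class is too small.
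\item Give each $u\in T$ the label $c$ for which $u$ has the most $G$-neighbors in $Y_c$.
\end{enumerate}
\item Output the labels from the run with $W=W_1$ on $V\setminus W_1$, and those from the run with $W=W_2$ on $W_1$.
}

Ties are broken in favor of the smallest index.

\begin{theorem}\label{thm:recover}
Under \eqref{eq:hyp}, \textsc{Recover} outputs the hidden partition except with probability
\[
O\bigl(k^2Re^{-R/125}+1/n\bigr)+2k^2n\exp\bigl(-(1-\varepsilon)n(\sqrt p-\sqrt q)^2\bigr).
\]
\end{theorem}

Fix a balanced assignment. Since $1-2\gamma=1-\varepsilon/2$, we can choose a constant $\kappa\in(0,\gamma/2]$ with
\begin{equation}\label{eq:kappa}
(1-2\gamma)\Bigl(\frac{1-8\kappa}{1+2\sqrt\kappa}\Bigr)^2\ge1-\varepsilon .
\end{equation}
Call a run of Step~2 \emph{accurate} if the following three conditions hold.
\begin{itemize}
\item The samples meet every cluster, and the representatives are the first samples from the $k$ clusters.
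\item Every class has at least $n_1$ vertices.
\item At most $\kappa n$ targets are put in the class of a representative from another cluster.
\end{itemize}

\begin{lemma}\label{lem:accurate}
A run is accurate except with probability $O(k^2Re^{-R/125})$.
\end{lemma}
\begin{proof}
Call $u\in T\cap V_c$ \emph{good} if $\dist(\phi(u),\psi_c)\le R/12$. Each cluster has at least $n/2$ vertices in $W_0$, so the samples miss some cluster with probability at most $ke^{-R/2}$. The samples are independent of the fingerprints. By Theorem~\ref{thm:finger}, a union bound and Markov's inequality, the following hold except with probability $(k^2+kR+k/\kappa)e^{-R/125}$: the strings $\psi_c$ have pairwise distances above $R/3$, all samples are good, and all but at most $\kappa n$ targets are good.

On these events, two good vertices have fingerprints within distance $R/6$ if and only if they lie in the same cluster. So the representatives are as required, and every good target joins the correct class. Each class therefore has at least $n-(1+\eta)\gamma n-\kappa n\ge(1-2\gamma)n$ vertices.
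\end{proof}

\begin{lemma}\label{lem:vote}
Conditioned on a run being accurate, Step~2(d) gives every target the label of its cluster's representative, except with probability $k^2n\exp(-(1-\varepsilon)n(\sqrt p-\sqrt q)^2)$.
\end{lemma}
\begin{proof}
Condition on the samples, the coins of this run, and the entries of $B$ with an endpoint in $W$. These determine the sets $Y_c$ and whether the run is accurate. They are independent of the edges of $G$ inside $T$. Suppose that the run is accurate, and number the clusters in the order of their representatives.

Fix $u\in T\cap V_c$ and $c'\ne c$. Let $X$ and $X'$ be the numbers of neighbors of $u$ in $Y_c$ and $Y_{c'}$. They are independent sums of independent indicators. Put
\[
p'=p-4\kappa(p-q),\qquad q'=q+4\kappa(p-q).
\]
Then $p'>q'$, as $\kappa\le1/16$. We have $n\le2n_1$. We also have $p\le\kappa n(p-q)$, because $n(p-q)=d\lambda\to\infty$ by \eqref{eq:hyp}. Allowing for $u\in Y_c$, we get
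\[
\E X\ge n_1p-\kappa n(p-q)-p\ge n_1p',\qquad
\E X'\le n_1q+\kappa n(p-q)\le n_1q'.
\]
With $\zeta=\sqrt{p'/q'}>1$, it follows that
\[
\Pr[X\le X']\le\E\zeta^{X'-X}\le\exp\bigl((\zeta-1)n_1q'-(1-\zeta^{-1})n_1p'\bigr)
=\exp\bigl(-n_1(\sqrt{p'}-\sqrt{q'})^2\bigr).
\]
Now $p'-q'=(1-8\kappa)(p-q)$ and $\sqrt{p'}+\sqrt{q'}\le(1+2\sqrt\kappa)(\sqrt p+\sqrt q)$. So \eqref{eq:kappa} gives
\[
n_1(\sqrt{p'}-\sqrt{q'})^2\ge(1-\varepsilon)n(\sqrt p-\sqrt q)^2.
\]
Take a union bound over the at most $k^2n$ pairs $(u,c')$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:recover}}]
The assignment is balanced with high probability. Apply Lemmas~\ref{lem:accurate} and~\ref{lem:vote} to each run and take a union bound; the two runs need not be independent. Two accurate runs have the same representatives in the same order. So their labels are consistent, and Step~3 outputs the hidden partition.
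\end{proof}

\subsection{The MPC Algorithm}

\begin{lemma}\label{lem:recovermpc}
Under \eqref{eq:hyp}, with high probability \textsc{Recover} can be executed in $O(hr^{1/h}\log_s n)$ rounds with $O(m+kN)$ total space.
\end{lemma}
\begin{proof}
With high probability the assignment is balanced, $G$ has $O(m)$ edges, and Lemma~\ref{lem:signed} produces $B$. To draw the samples, rank the vertices of $W_0$ and join them with $kR$ random ranks. Step~2(a) is covered by Lemma~\ref{lem:mpc}.

Each remaining step takes $O(1)$ phases. A fingerprint is a single record, and a Join with a constant key forms all pairs from two lists. Step~2(b) compares $(kR)^2=O(kN)$ pairs, and Step~2(c) compares at most $kN$ pairs. Sorting and Aggregate then select the representatives, the classes and the sets $Y_c$. In Step~2(d), every edge from $u\in T$ to $Y_c$ creates a record with key $(u,c)$. We count these records and take a maximum for each $u$, in $O(m)$ space.
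\end{proof}

It remains to choose the parameters.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $\varepsilon=\frac12$, $R=\lceil500\log n\rceil$ and $C=5C_0(\frac12)$. Since $\sqrt{R\log n}\le25\log n$ and $5^{2^h}\ge25$, condition \eqref{eq:main} implies \eqref{eq:hyp}. Lemma~\ref{lem:recovermpc} gives the bounds on rounds and space. As $k\le n$, we have $k^2Re^{-R/125}=O(1/n)$. As $k\ge2$,
\[
n(\sqrt p-\sqrt q)^2\ge\frac{n(p-q)^2}{2(p+q)}\ge\frac{d\lambda^2}{2}\ge\frac{C^2}{2}\log n\ge8\log n .
\]
So the failure probability in Theorem~\ref{thm:recover} is $O(1/n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
We may assume $\varepsilon\le1$. Run \textsc{Recover} with $\varepsilon/3$ in place of $\varepsilon$, and with
\[
R=\lceil500\log\log n\rceil,\qquad r=\lceil\log n\rceil,\qquad
h=\Bigl\lfloor\log_2\frac{\log\log n}{3\log(C_0/\lambda)}\Bigr\rfloor .
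\]
The assumption on $\lambda$ gives $h\to\infty$, and the choice of $h$ gives $(C_0/\lambda)^{2^h}\le(\log n)^{1/3}$. Also $d\ge np\ge\log n\ge k$. Therefore
\[
d(\lambda/C_0)^{2^h}\ge(\log n)^{2/3}\ge n^{1/r}\sqrt{R\log n},
\]
which is \eqref{eq:hyp}. Since $k\le d$, the total space is $O(m)$.

We have $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$. So by Theorem~\ref{thm:recover}, the failure probability is
\[
O(R/\log^2n+1/n)+2n^{-\varepsilon/3}\log^2n=o(1).
\]
Finally $h=O(\log\log\log n)$, so $h\le r^{1/h}$ and $hr^{1/h}=(\log n)^{O(1/h)}=(\log n)^{o(1)}$. If $\lambda=\Omega(1)$, then $h=\Theta(\log\log\log n)$, which gives the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:loglog}}]
Take $r=\lceil\log n\rceil$ and $h=\lfloor\frac\beta2\log_2\log n\rfloor$. Then $(C/\lambda)^{2^h}=\exp(O((\log n)^{\beta/2}))$, so \eqref{eq:main} holds. Moreover $r^{1/h}=O(1)$. Now apply Theorem~\ref{thm:main}.
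\end{proof}

\end{document}
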